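# A SHORT CONVERGENCE PROOF FOR A TRUST REGION CONJUGATE GRADIENT METHOD FOR KARUSH–KUHN–TUCKER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Qi, and Sun [*SIAM J. Optim.*, 14 (2003), pp. 439–463] introduced a trust region method for Karush–Kuhn–Tucker (KKT) systems whose subproblems are treated by the truncated conjugate gradient (CG) method. We give a short proof of their two convergence theorems, for the same algorithm in exact arithmetic and under the same smoothness assumptions. Every accumulation point is stationary for the bound-constrained reformulation. If some accumulation point is a strongly regular solution, the whole sequence converges to it Q-superlinearly. The rate is Q-quadratic if the highest derivatives of the data are locally Lipschitz and the regularization parameter is at most of the order of the residual. The proof rests on one monotone reference value and one elementary lemma on the CG path. The preconditioners and their inverses need only be bounded along subsequences on which the model matrices and their inverses are bounded.

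**Key words.** KKT system, semismooth equation, trust region method, truncated conjugate gradient method, global and superlinear convergence

**AMS subject classifications.** 65H10, 90C30, 90C33

## 1. Introduction

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, and $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. The associated KKT system in $w=(x,y,z)$ is

$$
L(w):=F(x)+\nabla h(x)y-\nabla g(x)z=0,\quad h(x)=0,\quad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0. \tag{1}
$$

With the Fischer–Burmeister function $\varphi(a,b):=a+b-\sqrt{a^2+b^2}$ [6], set

$$
\Phi(w):=\big(L(w),\,h(x),\,\varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big),\qquad \Psi(w):=\tfrac12\|\Phi(w)\|^2 .
$$

The solutions of (1) are the zeros of $\Phi$, so one may look for them by solving

$$
\min\ \Psi(w)\quad\text{subject to}\quad w\in W:=\{(x,y,z)\mid z\ge0\}. \tag{2}
$$

Semismooth reformulations of (1) were studied in [3, 15], and line search methods for (2) in [5, 9]. Qi, Qi, and Sun [14] treated (2) by a trust region method that combines an active-set strategy with the truncated CG method of Toint [19] and Steihaug [18]. Their method has a *safe step*, judged by the usual ratio test, and a *fast step*, which may increase $\Psi$. Their main results are global convergence [14, Thm. 6.5] and fast local convergence at a strongly regular solution [14, Thm. 7.5].

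The proof in [14] estimates the CG step through Yuan's comparison with the exact trust region step [20]. It controls the increases of $\Psi$ by separate analyses for finitely and infinitely many such events. The last step of its global argument is omitted, with a reference to Kanzow and Zupke [10]. Its local argument draws on the identification theory of [4] and on four lemmas of Kanzow and Qi [9], with details left to the report [13]. We have not seen that report, and we know of no other proof.

This paper proves both theorems in full, with three simplifications.

1. A nonincreasing reference value $R_k$ shows in a few lines that either $\Psi(w^k)\to0$ or there are only finitely many fast steps (Lemma 6.1).
2. The model decreases along the CG path, so the CG step is bounded by a multiple of the gradient. This bound controls the shortening needed for feasibility and shows when CG reaches the minimizer of the model (Lemma 4.2). Yuan's theorem and the exact trust region step are not needed.
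3. The convergence rate follows from observing that, near a strongly regular solution, a fast step is always followed by another (Theorem 7.3).

Besides basic facts on generalized Jacobians and on CG, we quote only Proposition 2.1, which expresses the hypothesis of strong regularity in terms of matrices.

Several ingredients are borrowed. The decrease of $\Psi$ from one raising of the algorithm's flag to the next appears in the proof of [14, Lem. 6.1]. The value $R_k$ extends it to all iterations, in the spirit of the watchdog technique [1]. Lemma 4.2(ii) is a Cauchy decrease estimate as in [12, 18], and the use of a minimal radius follows [8, 10]. The trapping argument in Lemma 7.1 is that of Moré and Sorensen [11]. Identification by a square-root threshold comes from [4], and the analysis of a Newton-type step on the identified face follows the outline of [9, 14].

Section 2 collects background, and sections 3–5 describe the method and its basic estimates. The two theorems are proved in sections 6 and 7, and section 8 concludes.

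## 2. Mathematical background

**2.1. Notation.** Norms are Euclidean or spectral, and $\|s\|_C:=(s^TCs)^{1/2}$ for a symmetric positive definite $C$. We write $\mathcal J$ for the set of indices of the $z$-part of $w$. For an index set $J$, $w_J$ is the corresponding subvector and $H_{\cdot J}$ the corresponding column submatrix. Clarke's generalized Jacobian $\partial\Phi$ of the locally Lipschitz map $\Phi$ is compact-valued, locally bounded, and upper semicontinuous [2, Prop. 2.6.2].

**2.2. Properties of the reformulation.** Strong regularity is meant in the sense of Robinson [17]. It is used only through the following result.

**Proposition 2.1** (Facchinei, Fischer, and Kanzow [3]). *If $w^*$ is a strongly regular solution of* (1), *then every matrix in $\partial\Phi(w^*)$ is nonsingular.*

The next facts are standard (see [3, 15, 16]). We include their proof.

**Proposition 2.2.**

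(i) *$\Psi$ is $C^1$, and $\nabla\Psi(w)=H^T\Phi(w)$ for every $H\in\partial\Phi(w)$.*

(ii) *For fixed $w^*$ and $w\to w^*$, uniformly in $H\in\partial\Phi(w)$,*

$$
\Phi(w)-\Phi(w^*)-H(w-w^*)=o(\|w-w^*\|).
$$

*The remainder is $O(\|w-w^*\|^2)$ if $F'$, $g''$, and $h''$ are locally Lipschitz.*

*Proof.* Each row of $H$ is a generalized gradient of the corresponding component of $\Phi$, so we argue componentwise near an arbitrary point $w^*$. The components of $L$ and $h$ are $C^1$, with locally Lipschitz derivatives under the additional hypothesis. Every other component has the form $\varphi\circ G$ with $G(w)=(g_i(x),z_i)$, and it is $C^2$ near $w^*$ if $G(w^*)\ne0$. In these cases both claims are elementary calculus.

Suppose $G(w^*)=0$. Then $\varphi(G(w))^2=O(\|w-w^*\|^2)$, so this square has gradient zero at $w^*$, as (i) asserts. Its gradient is continuous at $w^*$ because $\varphi(G(w))\to0$ and $H$ stays bounded.

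By the chain rule [2, Thm. 2.3.10], the relevant row of $H$ is $\xi^TG'(w)$ with $\xi\in\partial\varphi(G(w))$, and $\xi$ is bounded. Since $\varphi$ is positively homogeneous and smooth away from the origin, Euler's identity gives $\varphi(G(w))=\xi^TG(w)$. The remainder in (ii) is therefore

$$
\xi^T\big(G(w)-G(w^*)-G'(w)(w-w^*)\big)=O(\|w-w^*\|^2).\qquad\square
$$

Define the continuous map $\pi$ by $\pi_j(w):=\min\{w_j,\nabla\Psi(w)_j\}$ for $j\in\mathcal J$ and $\pi_j(w):=\nabla\Psi(w)_j$ otherwise. A point $w\in W$ is *stationary* for (2) exactly when $\pi(w)=0$. By Proposition 2.2(i), every solution of (1) is stationary.

## 3. Subproblem

Fix $c,\delta>0$ and a continuous function $\rho:\mathbb R\to[0,\infty)$ that vanishes only at $0$. At an iterate $w^k\in W$, choose any $H_k\in\partial\Phi(w^k)$ and put

$$
g^k:=\nabla\Psi(w^k),\qquad \delta_k:=\min\big\{\delta,\ c\|\Phi(w^k)\|^{1/2}\big\},\qquad J_k:=\{j\in\mathcal J\mid w^k_j\le\delta_k\}.
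$$

Let $\bar J_k$ be the complement of $J_k$ in $\{1,\dots,n+p+m\}$. The model in the variables indexed by $\bar J_k$ is

$$
q_k(s):=(b^k)^Ts+\tfrac12s^TB_ks,
$$

where

$$
A_k:=(H_k)_{\cdot\bar J_k},\quad b^k:=g^k_{\bar J_k}=A_k^T\Phi(w^k),\quad \mu_k:=\rho(\Psi(w^k)),\quad B_k:=A_k^TA_k+\mu_kI .
$$

If $\Phi(w^k)\neq0$, then $\delta_k>0$ and $B_k$ is positive definite. Given a radius $\Delta_k>0$ and a symmetric positive definite preconditioner $C_k$, the subproblem is

$$
\min\ q_k(s)\quad\text{subject to}\quad \|s\|_{C_k}\le\Delta_k,\qquad w^k_j+s_j\ge0\quad(j\in\mathcal J\setminus J_k). \tag{3}
$$

Our assumption on the preconditioners is the following.

**(P)** *$\|C_k\|$ and $\|C_k^{-1}\|$ are bounded on every set of iterations on which $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded.*

*Remark.* The proofs in [14] take $C_k=I$, and the results are asserted there whenever $\|C_k\|$ and $\|C_k^{-1}\|$ are bounded over all $k$. Both cases satisfy (P). The Cholesky and SSOR preconditioners used in [14] satisfy (P) automatically. The first is $C_k=B_k$. The second is $C_k=T_kD_k^{-1}T_k^T$, where $D_k$ is the diagonal of $B_k$, and $T_k$ is $D_k$ plus a fixed multiple of the strictly lower triangular part of $B_k$. Bounds on $B_k$ and $B_k^{-1}$ give bounds on $D_k$, $D_k^{-1}$, and $T_k$. They also bound $T_k^{-1}$, since $\det T_k=\det D_k$.

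## 4. Truncated CG method

Let $\Phi(w^k)\ne0$. In exact arithmetic, the CG method with preconditioner $C_k$, applied to $q_k$ from the origin, has three classical properties [7]:

- its first direction is $-C_k^{-1}b^k$;
- each step minimizes $q_k$ along the current direction;
- it reaches $-B_k^{-1}b^k$ in finitely many steps.

We call the polygon through its iterates the *CG path*. By convexity, $q_k$ is nonincreasing along this path. In these terms, [14, Alg. 4.1] reads as follows.

**Algorithm 4.1** (truncated CG method).

(S.1) Follow the CG path until $\|s\|_{C_k}=\Delta_k$ or the path ends. Call the point reached $s^k$.

(S.2) Let $\theta_k$ be the largest $\theta\in[0,1]$ for which $\theta s^k$ is feasible for (3). Return $\theta_ks^k$.

**Lemma 4.2.** *Let $M\ge1$ be an upper bound for $\|b^k\|$, $\|B_k\|$, $\|B_k^{-1}\|$, $\|C_k\|$, and $\|C_k^{-1}\|$. Then:*

(i) *$\|s^k\|\le2M\|b^k\|$, $\ \|s^k\|\le M\Delta_k$, and $\theta_k\ge\min\{1,\delta_k/\|s^k\|\}$, where $\delta_k/0:=\infty$;*

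(ii) *$-q_k(\theta_ks^k)\ge\theta_k\min\{1,\Delta_k\}\,\|b^k\|^2/(2M^3)$;*

(iii) *$s^k=-B_k^{-1}b^k$ if $2M^2\|b^k\|<\Delta_k$.*

*Proof.* We drop the index $k$. If $b=0$, then $s=0$ and all claims are trivial, so let $b\ne0$.

(i) From $q(s)\le q(0)=0$ we get $\|s\|^2/(2M)\le\frac12s^TBs\le\|b\|\|s\|$. Also $\|s\|\le M^{1/2}\|s\|_C\le M\Delta$. The bound on $\theta_k$ holds because $w_j^k>\delta_k$ for $j\in\mathcal J\setminus J_k$.

(ii) Put $u:=-C^{-1}b$ and $a:=-b^Tu=\|u\|_C^2$. Then $\|b\|^2/M\le a\le M^3$ and $u^TBu\le M^2a$. The first segment of the path ends at $(a/u^TBu)\,u$, so it contains $\alpha u$ for $\alpha:=\min\{1,\Delta\}/M^2$. Since $\|\alpha u\|_C\le\Delta$, step (S.1) does not stop before $\alpha u$. Hence

$$
q(s)\le q(\alpha u)\le-\alpha a+\tfrac12\alpha^2M^2a\le-\tfrac12\alpha a\le-\min\{1,\Delta\}\|b\|^2/(2M^3).
$$

Finally, $q(\theta s)\le\theta q(s)$ by convexity.

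(iii) By (i), $\|s\|_C\le2M^2\|b\|<\Delta$, so $s$ is the end of the path. $\square$

## 5. Algorithm

Define $v^k$ by $v^k_{J_k}:=\min\{w^k_{J_k},g^k_{J_k}\}$ (componentwise) and $v^k_{\bar J_k}:=b^k$. For $a\ge0$ and $t\in\mathbb R$, the number $\min\{a,t\}$ lies between $0$ and $t$. Consequently,

$$
\|\pi(w^k)\|\le\|v^k\|\le\|g^k\|,\qquad (g^k_{J_k})^Tv^k_{J_k}\ge\|v^k_{J_k}\|^2. \tag{4}
$$

**Algorithm 5.1** (trust region algorithm).

(S.0) Choose $w^0\in W$, $\Delta_0>0$, $\Delta_{\min}>0$, $\gamma\in(0,1)$, $0<\rho_1<\rho_2<1$, and $0<\sigma_1<1<\sigma_2$. Set $\mathrm{ind}_0:=0$, $R_0:=\Psi(w^0)$, and $k:=0$.

(S.1) Stop if $v^k=0$. Otherwise choose $C_k$, run Algorithm 4.1, and form the fast and safe steps, partitioned according to $(J_k,\bar J_k)$:

$$
d^k:=\big(-w^k_{J_k},\ \theta_ks^k\big),\qquad \tilde d^k:=\big(-\min\{1,\Delta_k\}\,v^k_{J_k},\ \theta_ks^k\big).
$$

(S.2) Call iteration $k$ *fast* if

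$$
\Psi(w^k+d^k)\le\begin{cases}\gamma\|\Phi(w^k)\|^{1/2}&\text{when }\mathrm{ind}_k=0,\\ \gamma R_k&\text{when }\mathrm{ind}_k=1.\end{cases} \tag{5}
$$

In that case set $w^{k+1}:=w^k+d^k$ and $\Delta_{k+1}:=\max\{\Delta_{\min},\sigma_2\Delta_k\}$. Set $\mathrm{ind}_{k+1}:=1$ if $\mathrm{ind}_k=0$ and $\Psi(w^{k+1})\ge\gamma\Psi(w^k)$, and $\mathrm{ind}_{k+1}:=0$ otherwise.

(S.3) If (5) fails, set $\mathrm{ind}_{k+1}:=\mathrm{ind}_k$ and compute

$$
\mathrm{Pred}_k:=-(g^k_{J_k})^T\tilde d^k_{J_k}-q_k(\theta_ks^k),\qquad r_k:=\frac{\Psi(w^k)-\Psi(w^k+\tilde d^k)}{\mathrm{Pred}_k}.
$$

- If $r_k<\rho_1$, the iteration is *unsuccessful*. Set $w^{k+1}:=w^k$ and $\Delta_{k+1}:=\sigma_1\Delta_k$.
- If $r_k\ge\rho_1$, it is *successful*. Set $w^{k+1}:=w^k+\tilde d^k$. Set $\Delta_{k+1}:=\max\{\Delta_{\min},\Delta_k\}$ if $r_k<\rho_2$, and $\Delta_{k+1}:=\max\{\Delta_{\min},\sigma_2\Delta_k\}$ otherwise.

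(S.4) Set $R_{k+1}:=\Psi(w^{k+1})$ if $\mathrm{ind}_{k+1}=0$, and $R_{k+1}:=R_k$ otherwise. Increase $k$ by one and return to (S.1).

This is [14, Alg. 5.1] with stopping tolerance zero, as in the analysis there. Only the bookkeeping differs. In [14] the second threshold in (5) is written $\gamma\beta_k/\bar\gamma$, where $\beta_k=\Psi(w^{l+1})$, $\bar\gamma=\Psi(w^{l+1})/\Psi(w^l)$, and $l$ is the iteration that last raised the flag $\mathrm{ind}$ to $1$. Thus $\beta_k/\bar\gamma=\Psi(w^l)=R_k$.

**Lemma 5.2.** *Algorithm* 5.1 *is well defined, its iterates lie in $W$, and it can stop only at a stationary point of* (2). *With $M$ as in Lemma* 4.2,

$$
\mathrm{Pred}_k\ge\theta_k\min\{1,\Delta_k\}\,\|v^k\|^2/(2M^3)>0. \tag{6}
$$

*In particular, only a fast iteration can increase $\Psi$.*

*Proof.* Let $w^k\in W$. If $v^k=0$, then $w^k$ is stationary by (4). Otherwise $g^k\ne0$, so $\Phi(w^k)\neq0$. Then Lemma 4.2 applies and gives $\theta_k>0$. Adding the estimate of Lemma 4.2(ii) to $\min\{1,\Delta_k\}$ times the second relation in (4) gives (6). Both trial points are feasible: on $\bar J_k$ by the choice of $\theta_k$, and on $J_k$ because $v^k_{J_k}\le w^k_{J_k}$ and $w^k_{J_k}\ge0$. $\square$

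## 6. Global convergence

In the rest of the paper the algorithm is assumed not to stop. Hence $\Psi(w^k)>0$ and $R_k>0$ for all $k$.

**Lemma 6.1.** *If infinitely many iterations are fast, then $\Psi(w^k)\to0$. Otherwise $\{\Psi(w^k)\}$ is eventually nonincreasing.*

*Proof.* The second claim follows from Lemma 5.2. For the first, each iteration falls into one of three cases.

- If $\mathrm{ind}_{k+1}=1$, then $R_{k+1}=R_k$.
- If $\mathrm{ind}_{k+1}=0$ and $k$ is not fast, then $\mathrm{ind}_k=0$ and $R_{k+1}=\Psi(w^{k+1})\le\Psi(w^k)=R_k$.
- If $\mathrm{ind}_{k+1}=0$ and $k$ is fast, then $R_{k+1}=\Psi(w^{k+1})\le\gamma R_k$ by (S.2).

The flag changes only at fast iterations, and a fast iteration always lowers a raised flag. So the third case occurs for at least one of any two successive fast iterations, and $R_k\to0$.

If $\mathrm{ind}_k=0$, then $\Psi(w^k)=R_k$. If $\mathrm{ind}_k=1$, let $l<k$ be the iteration that last raised the flag. No iteration strictly between $l$ and $k$ is fast, so

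$$
\Psi(w^k)\le\Psi(w^{l+1})\le\gamma\|\Phi(w^l)\|^{1/2}=\gamma(2R_k)^{1/4}.
$$

Hence $\Psi(w^k)\to0$. $\square$

**Theorem 6.2.** *Let $\{w^k\}$ be an infinite sequence generated by Algorithm* 5.1, *and let* (P) *hold. Then each of its accumulation points is stationary for* (2).

*Proof.* Suppose that an accumulation point $w^*\in W$ is not stationary. Then $\pi(w^*)\ne0$ and $\Psi(w^*)>0$. Take a closed ball $U$ around $w^*$ on which neither $\pi$ nor $\Psi$ vanishes, and let $K:=\{k\mid w^k\in U\}$. This set is infinite.

On $K$, the quantities $g^k$, $v^k$, $H_k$, and $\mu_k$ are bounded, while $\|v^k\|$, $\delta_k$, and $\mu_k$ are bounded away from zero, by compactness and (4). Since $\|B_k^{-1}\|\le1/\mu_k$, condition (P) provides a single $M$ for all $k\in K$. By Lemma 4.2(i), $s^k$ is then bounded on $K$, so $\theta_k$ is bounded away from zero. By (6) and Lemma 4.2(i), there is $\kappa>0$ such that

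$$
\mathrm{Pred}_k\ge\kappa\min\{1,\Delta_k\},\qquad\|\tilde d^k\|\le\Delta_k/\kappa\qquad(k\in K). \tag{7}
$$

Since $B_k$ is positive definite, $\mathrm{Pred}_k\le-(g^k)^T\tilde d^k$. As $\nabla\Psi$ is uniformly continuous on bounded sets, it follows that

$$
\Psi(w^k)-\Psi(w^k+\tilde d^k)\ge\mathrm{Pred}_k-o(\Delta_k)\qquad\text{as }\Delta_k\to0,\text{ uniformly on }K.
$$

By (7) and $\rho_1<1$, there is therefore $\bar\Delta>0$ such that $\Delta_k>\bar\Delta$ for every unsuccessful $k\in K$. This implies

$$
\Delta_k\ge\min\{\Delta_0,\Delta_{\min},\sigma_1\bar\Delta\}\qquad(k\in K). \tag{8}
$$

Indeed, if $k\in K$, $k\ge1$, and $\Delta_k<\Delta_{\min}$, then iteration $k-1$ was unsuccessful. Hence $k-1\in K$ and $\Delta_k=\sigma_1\Delta_{k-1}>\sigma_1\bar\Delta$.

Because $\Psi(w^*)>0$, Lemma 6.1 shows that only finitely many iterations are fast and that $\Psi(w^k)$ is eventually nonincreasing. By (7) and (8), each successful $k\in K$ lowers $\Psi$ by at least a fixed positive amount. Thus all large $k\in K$ are unsuccessful. But an unsuccessful $k\in K$ has $k+1\in K$. So all large $k$ belong to $K$ and are unsuccessful. This forces $\Delta_k\to0$, contradicting (8). $\square$

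## 7. Local convergence

In this section (P) holds, and $w^*$ is both an accumulation point of $\{w^k\}$ and a strongly regular solution of (1). Write

$$
e_k:=\|w^k-w^*\|,\qquad J_*:=\{j\in\mathcal J\mid w^*_j=0\},\qquad \eta^k:=\Phi(w^k)-H_k(w^k-w^*).
$$

By Proposition 2.1 and upper semicontinuity, there is a closed ball $U$ around $w^*$ such that $H$ and $H^{-1}$ are uniformly bounded for $w\in U$ and $H\in\partial\Phi(w)$. By Proposition 2.2(ii), we may shrink $U$ so that, for some $\lambda\ge1$,

$$
\lambda^{-1}\|w-w^*\|\le\|\Phi(w)\|\le\lambda\|w-w^*\|\qquad(w\in U). \tag{9}
$$

Let $K:=\{k\mid w^k\in U\}$. Since $A_k$ consists of columns of $H_k$, we have $\|B_k^{-1}\|\le\|H_k^{-1}\|^2$ on $K$. Also $B_k$ and $b^k$ are bounded on $K$. By (P), Lemma 4.2 holds with a single $M$ on $K$. Together with (4), it gives

$$
\|s^k\|+\|v^k\|=O(\|g^k\|)=O(\|\Phi(w^k)\|)\qquad(k\in K). \tag{10}
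$$

**Lemma 7.1.** *The whole sequence $\{w^k\}$ converges to $w^*$.*

*Proof.* A subsequence of $\{\Psi(w^k)\}$ tends to zero, so $\Phi(w^k)\to0$ in both cases of Lemma 6.1. For $k\in K$, relations (9), (10), and $\|w^k_{J_k}\|\le\sqrt m\,\delta_k$ give

$$
e_{k+1}\le e_k+\|d^k\|+\|\tilde d^k\|=O\big(\|\Phi(w^k)\|^{1/2}\big).
$$

Hence $k+1\in K$ for every large $k\in K$. As $K$ is infinite, it contains all large $k$, and $e_k\to0$ by (9). $\square$

**Lemma 7.2.** *As $k\to\infty$, we have $\|w^k+d^k-w^*\|=O(e_k)$. Along those $k$ for which iteration $k-1$ is fast,*

$$
\|w^k+d^k-w^*\|=O\big(\mu_ke_k+\|\eta^k\|\big)=o(e_k). \tag{11}
$$

*Proof.* By (9), $\delta_k$ has exact order $\sqrt{e_k}$. Thus $\delta_k\to0$ and, by (10), $\max\{e_k,\|s^k\|\}\le\delta_k$ for large $k$. For such $k$, Lemma 4.2(i) gives $\theta_k=1$.

Moreover, $J_k=J_*$ for large $k$. Indeed, $w^k_j\le e_k\le\delta_k$ for $j\in J_*$, whereas $w^k_j\to w^*_j>0$ for $j\in\mathcal J\setminus J_*$. So $w^k+d^k-w^*$ vanishes on $J_k$ and equals $u^k+s^k$ on $\bar J_k$, where $u^k:=(w^k-w^*)_{\bar J_k}$. The first claim now follows from (9) and (10).

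Let $k$ be large and iteration $k-1$ fast. Then $w^k_{J_*}=0$, so $\Phi(w^k)=A_ku^k+\eta^k$. Also $\Delta_k\ge\Delta_{\min}$, and $b^k\to0$, so Lemma 4.2(iii) gives $s^k=-B_k^{-1}A_k^T\Phi(w^k)$. Using $A_k^TA_k=B_k-\mu_kI$, we obtain

$$
u^k+s^k=B_k^{-1}\big(\mu_ku^k-A_k^T\eta^k\big).
$$

This proves (11), since $\mu_k\to0$ and $\|\eta^k\|=o(e_k)$ by Proposition 2.2(ii). $\square$

**Theorem 7.3.** *Let $\{w^k\}$ be an infinite sequence generated by Algorithm* 5.1, *let* (P) *hold, and suppose that an accumulation point $w^*$ is a strongly regular solution of* (1). *Then:*

(a) *$w^k\to w^*$;*

(b) *the convergence is Q-superlinear;*

(c) *the convergence is Q-quadratic if, in addition, $F'$, $g''$, and $h''$ are locally Lipschitz and $\rho(\Psi(w^k))=O\big(\sqrt{\Psi(w^k)}\big)$.*

*Proof.* Part (a) is Lemma 7.1. By Lemma 7.2 and (9), $\Psi(w^k+d^k)=O(e_k^2)$, while $\|\Phi(w^k)\|^{1/2}$ has exact order $\sqrt{e_k}$. Hence every large $k$ with $\mathrm{ind}_k=0$ is fast.

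*Infinitely many iterations are fast.* Otherwise the flag is eventually constant, and by the preceding sentence its value is $1$. Then $R_k$ is eventually a positive constant. Since $\Psi(w^k+d^k)\to0$, test (5) holds for all large $k$, a contradiction.

*If $k$ is large and iteration $k-1$ is fast, then so is iteration $k$.* Only the case $\mathrm{ind}_k=1$ needs proof. In that case iteration $k-1$ raised the flag, so $R_k=\Psi(w^{k-1})$. The first claim of Lemma 7.2 gives $e_k=O(e_{k-1})$. By (11) and (9),

$$
\Psi(w^k+d^k)=o(e_k^2)=o(e_{k-1}^2)=o(R_k),
$$

so (5) holds.

All large iterations are therefore fast, and (11) becomes

$$
e_{k+1}=O\big(\mu_ke_k+\|\eta^k\|\big)=o(e_k).
$$

This is (b). Under the hypotheses of (c), $\mu_k=O(e_k)$ by (9) and $\|\eta^k\|=O(e_k^2)$ by Proposition 2.2(ii). Hence $e_{k+1}=O(e_k^2)$. $\square$

## 8. Conclusions

Theorems 6.2 and 7.3 contain Theorems 6.5 and 7.5 of [14], with the uniform bounds on the preconditioners relaxed to (P). The only information they use about the inner solver is Lemma 4.2. As in [14], the results concern Algorithm 5.1 in exact arithmetic. They do not address the modifications made for the experiments in [14, section 8], such as the penalized Fischer–Burmeister function, the nonmonotone ratio, and the inexact CG stopping rule.
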